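# Sharp Multidimensional Filters from Sparse Sub-filter Sequences with Polylogarithmically Many Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Designing a filter as a sequence of sparse sub-filters leads to a multilinear least-squares problem. We study how many coefficients such a design needs when their positions and the number of sub-filters are free. In any fixed dimension, every piecewise analytic frequency response is approximated with least-squares error $\varepsilon$ by a sequence with $\operatorname{polylog}(1/\varepsilon)$ complex coefficients in total. An ideal filter whose symmetric passband is given by analytic inequalities is realized, with transition width $\delta$ and ripple $\varepsilon$, by zero-phase sub-filters with $\operatorname{polylog}(1/(\delta\varepsilon))$ real coefficients. For the two-dimensional circular low-pass filter, least-squares error $\varepsilon$ requires at least order $\log(1/\varepsilon)$ coefficients. It requires a power of $1/\varepsilon$ if either the number of sub-filters or the number of coefficients per sub-filter is bounded. The results are asymptotic, and the exponents in the upper bounds are large.

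**Keywords:** Multilinear least-squares; Filter networks; Sparse filters; Nonlinear approximation

## 1 Introduction

Consider the design of a $d$-dimensional filter as a sequence of $L$ sparse sub-filters. It is modelled by the multilinear least-squares (MLLS) problem

$$\min_{x_1,\ldots,x_L}\ \|b-(A_1x_1)\circ\ldots\circ(A_Lx_L)\|^2, \tag{1}$$

where $\circ$ is the component-wise product and $b$ holds $m$ samples of the ideal frequency response. The vector $x_j$ holds the $n_j$ coefficients, or *taps*, of sub-filter $j$. The Fourier matrix $A_j$ is determined by their positions. Applying the sequence costs at most $N=n_1+\ldots+n_L$ multiplications per signal sample.

Andersson, Burdakov, Knutsson and Zikrin [1], continuing [2, 17], developed global search strategies for (1) with prescribed tap positions. The purpose of such a search is to find accurate filters with a small $N$. This raises the question of how small $N$ can be when $L$ and the positions are also free. For $d\ge2$ the answer is not evident, because a generic polynomial in several variables does not factor.

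A standard test case is the circular low-pass filter in two dimensions with transition width $\delta$. At a fixed ripple, the direct form has order $\delta^{-2}$ taps, and the McClellan transformation [14] uses order $\delta^{-1}$ stages. Interpolated filters [16] and frequency-response masking [10, 11] give large savings for one-dimensional filters and straight edges. Compositions of sparse convolutions are optimized numerically in [5], and their stability is studied in [13]. A recent automated search over fast filter structures is reported in [12]. We know of no earlier single-rate nonrecursive structure, even with parallel branches, that is proved to realize a circular edge with fewer than a power of $1/\delta$ taps.

Our aim is to show that a power of $\log(1/\delta)$ is enough, without any branches. For fixed $d$ and free tap positions, we prove the following.

- A piecewise polynomial response is matched within $\varepsilon$ at all $m$ points of a regular grid by a sequence whose number of complex taps is polynomial in $\log(m/\varepsilon)$ and in the size of the description of the response. Each piece is assumed to be defined by a bounded number of polynomial inequalities with integer coefficients (Theorem 1).
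- A symmetric passband defined by analytic inequalities is realized with $\operatorname{polylog}(1/(\delta\varepsilon))$ real taps, with ripple $\varepsilon$ at every frequency outside the transition band. Every piecewise analytic response is approximated in the least-squares sense with $\operatorname{polylog}(1/\varepsilon)$ complex taps (Theorem 2).
- For the circular low-pass filter in two dimensions, the least $L^2$ error $\varepsilon_N$ attainable with $N$ taps satisfies
$$c\exp(-CN)\le\varepsilon_N\le C\exp(-N^c)$$
for some $c,C>0$. The error decays at most polynomially if $L$ is bounded, and also if all $n_j$ are bounded (Theorem 3).

The exponents in the upper bounds are large, and we claim no practical advantage over FFT-based convolution.

The construction uses four known tools: the cascade form of the McClellan transformation [14], Euler's product for $1/(1-z)$ as used in multiplicative FIR filters [7], Chinese remaindering as used in parallel arithmetic [3], and the replacement of a threshold test by equality tests [8]. The new step is to make sparse sub-filters compute with the residues of the frequency index modulo small primes. A frequency-dependent damping keeps this computation valid between the grid points.

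The paper proceeds as follows. Section 2 reduces the design to the realization of certain elementary factors. Section 3 shows that these factors are cheap and can test polynomial inequalities. Section 4 gives the resulting algorithm and the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Problem reformulation

Frequencies are normalized so that responses are $\mathbb Z^d$-periodic, with fundamental cube $I=[-\frac12,\frac12)^d$. We write $E(z)=\exp(2\pi iz)$, and $\langle x\rangle\in[0,1)$ for the fractional part of $x$. The bracket $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise. The letters $c,C$ denote positive constants that may change from line to line.

A *sub-filter* is a trigonometric polynomial
$$h(\omega)=\sum_{\lambda\in\Lambda}x_\lambda E(\lambda\cdot\omega),\qquad \Lambda\subset\mathbb Z^d .$$
It has $|\Lambda|$ taps and *radius* $\max_{\lambda\in\Lambda}|\lambda|_\infty$. It is *zero-phase* if $x_\lambda=x_{-\lambda}$ is real. For zero-phase sub-filters, problem (1) can be written with real matrices, as in [1]. A *sequence* is a product $H=h_1\cdots h_L$. Its number of taps and its radius are the sums of those of its sub-filters.

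Let $K\ge2$ be a parameter, and let $M\le2^K$ be a positive even integer, the grid size. The symbol $\mathrm{poly}$ stands for a bound $K^C$. The exponent may depend on fixed quantities, such as $d$ and the exponents in the hypotheses, but never on $K$, $M$ or the particular functions involved.

Let $F$ be periodic with $\sup|F|\le2^{\mathrm{poly}}$. We call $F$ *sparse* if, for every fixed $A$, it is uniformly within $2^{-K^A}$ of a sub-filter with $\mathrm{poly}$ taps and radius at most $M\cdot\mathrm{poly}$. These two exponents may depend on $A$. We call $F$ *factorable* if the same holds with a sequence in place of a sub-filter. The following rules are obtained by increasing $A$.

- **(R1)** A linear combination of $\mathrm{poly}$ sparse functions, with coefficients bounded by $2^{\mathrm{poly}}$, is sparse.
- **(R2)** A sparse function is factorable, and so is a product of $\mathrm{poly}$ factorable functions.
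- **(R3)** If $\sup|F|\le2^{\mathrm{poly}}$ and, for every fixed $A$, $F$ is uniformly within $2^{-K^A}$ of a factorable function, then $F$ is factorable.

We call $f$ a *Gevrey function* if $\sup|\partial^af|\le C^{|a|+1}(|a|!)^2$ for all multi-indices $a$, with a fixed $C$. This class is closed under products and contains cut-off functions [9]. Fix even Gevrey functions $u_1,u_2,u_3:\mathbb R\to[0,1]$, supported in $(-1,1)$, such that
$$\sum_{j\in\mathbb Z}u_1(x-j)=1,\qquad u_2=1\text{ on }\operatorname{supp}u_1,\qquad u_3=1\text{ on }\operatorname{supp}u_2 .$$
Put $\Gamma_j(x)=u_j(x_1)\cdots u_j(x_d)$. For a function $g$ on $\mathbb Z^d$ with period $M$ in each variable, define

$$\mathcal Ig(\omega)=\sum_{X\in\mathbb Z^d}\Gamma_1(M\omega-X)\,g(X). \tag{2}$$

This is a convex combination of the values $g(X)$ with $|\omega-X/M|_\infty<1/M$, and $\mathcal Ig(X/M)=g(X)$. We will take for $g$ an approximate logarithm of the sampled response and factor $\exp(\mathcal Ig)$.

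We first split (2) into $4^d$ parts. Let $\Gamma^\circ(x)=\sum_{v\in\mathbb Z^d}\Gamma(x-2v)$. For $\alpha,\beta\in\{0,1\}^d$, let $\chi,\rho,\kappa$ denote the periodic functions
$$\Gamma_j^\circ(2\omega-\beta)\,\Gamma_j^\circ(M\omega-\alpha),\qquad j=1,2,3,$$
respectively. They take values in $[0,1]$, and

$$\chi>0\ \Rightarrow\ \rho=1,\qquad\qquad \rho>0\ \Rightarrow\ \kappa=1. \tag{3}$$

If $\kappa(\omega)>0$, there are unique $\omega'\in\omega+\mathbb Z^d$ and $X(\omega)\in\alpha+2\mathbb Z^d$ such that

$$x=2\omega'-\beta\in(-1,1)^d,\qquad y=M\omega'-X(\omega)\in(-1,1)^d. \tag{4}$$

Elsewhere we set $X(\omega)=0$. The point $X(\omega)$ always belongs to $\mathcal B=\mathbb Z^d\cap[-M,M]^d$. Since $\sum_\beta\Gamma_1^\circ(2\omega-\beta)=1$, we have

$$\mathcal Ig(\omega)=\sum_{\alpha,\beta}\chi_{\alpha\beta}(\omega)\,g(X_{\alpha\beta}(\omega)). \tag{5}$$

A *residue sum* is a function $Z=z_1+\ldots+z_w$ on $\mathbb Z^d$, with $w\le\mathrm{poly}$, in which each $z_j$ is integer-valued, is bounded by $2^{\mathrm{poly}}$, and has a period $p_j\le\mathrm{poly}$ in every variable. A function on $\mathcal B$ is *simple* if it can be written as

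$$g(X)=\sum_{j\le\mathrm{poly}}\zeta_j\,[Z_j(X)=0],\qquad \zeta_j\in\mathbb C,\quad|\zeta_j|\le\mathrm{poly}, \tag{6}$$

with residue sums $Z_j$. If a periodic $g$ is simple on $\mathcal B$, then (5) gives

$$\exp(\mathcal Ig)=\prod_{\alpha,\beta}\prod_j\exp\big(\zeta_j\,\chi_{\alpha\beta}\,[Z_j(X_{\alpha\beta})=0]\big). \tag{7}$$

It remains to show that the factors in (7) are factorable and that the class of simple functions is large enough.

## 3 Theoretical background for sparse factorization

In Lemmas 1–3, the pair $\alpha,\beta$ is fixed and $X=X(\omega)$. Choose a Gevrey function $u_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$, and put $\sigma(v)=u_0(v)e^v+1-u_0(v)$. Then $\sigma$ is a Gevrey function, and

$$\sigma(v)=e^v\ \text{ for }v\le0,\qquad 1\le\sigma(v)\le e\ \text{ for }v\ge0. \tag{8}$$

The second part of the first lemma shows that a sparse sub-filter can read $X$ modulo any small integer, whether or not that integer divides $M$.

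**Lemma 1** *The following functions are sparse:*

*(i) $\exp(\zeta\chi)$ and $\exp(\zeta\rho)$ for complex $|\zeta|\le\mathrm{poly}$, and $\sigma(v-T\rho)$ for real $v$ and $1\le T\le\mathrm{poly}$;*

*(ii) $\kappa\,z(X)$, where $z:\mathbb Z^d\to\mathbb C$ is bounded by $2^{\mathrm{poly}}$ and has a period $p\le\mathrm{poly}$ in every variable.*

**Proof.** Let $\Gamma$ be a Gevrey function supported in $(-1,1)^d$. After $j$ integrations by parts, the Fourier coefficient of $\Gamma^\circ$ with index $\mu\ne0$ is bounded by $C(Cj^2/|\mu|)^j$. A suitable $j$ gives the bound $C\exp(-c|\mu|^{1/2})$. Hence, for two such functions $\Gamma$ and $\Psi$, the product

$$\Gamma^\circ(2\omega-\beta)\,\Psi^\circ(M\omega-\alpha) \tag{9}$$

is within $2^{-K^A}$ of a sub-filter with taps in
$$\Lambda_D=\{\mu+M\mu'/2:\ \mu,\mu'\in\mathbb Z^d,\ |\mu|_\infty,|\mu'|_\infty\le D\},\qquad D\le\mathrm{poly}.$$
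This set has at most $(2D+1)^{2d}$ elements, all of maximum norm at most $MD$. The $j$th power of the sub-filter has its taps in $\Lambda_{jD}$. Thus (9) is sparse, and so are $\chi^j$ and $\rho^j$ for $j\le\mathrm{poly}$.

A polynomial of degree $\mathrm{poly}$ that is bounded by $2^{\mathrm{poly}}$ on $[0,1]$ has coefficients bounded by $2^{\mathrm{poly}}$. By (R1), it therefore suffices for (i) to approximate $\exp(\zeta x)$ and $\sigma(v-Tx)$ on $[0,1]$, within $2^{-K^A}$, by polynomials of degree $\mathrm{poly}$.

For the exponential, we use its Taylor series. For $\sigma$, we use Jackson's theorem [6]: if $D\ge2j$, then $f\in C^j[-1,1]$ is within $(\pi/D)^j\sup|f^{(j)}|$ of a polynomial of degree $D$. Here $\sup|f^{(j)}|\le C(CTj^2)^j$, so degree $O(Tj^2)$ gives error $C2^{-j}$. This proves (i).

In (ii), the discrete Fourier expansion of $z$ has $p^d$ terms. It is thus enough to consider $z(X)=E(\theta\cdot X)$ with $\theta\in[0,1)^d$. Let $\lambda$ be the component-wise integer part of $M\theta$. By (4),
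$$\theta\cdot X=\lambda\cdot\omega'+(M\theta-\lambda)\cdot(x+\beta)/2-\theta\cdot y .$$
Consequently, $\kappa E(\theta\cdot X)$ equals $E(\lambda\cdot\omega)$ times the product (9) with
$$\Gamma(x)=\Gamma_3(x)E\big((M\theta-\lambda)\cdot(x+\beta)/2\big),\qquad \Psi(y)=\Gamma_3(y)E(-\theta\cdot y).$$
These are Gevrey functions with a constant independent of $M$ and $\theta$. The factor $E(\lambda\cdot\omega)$ only shifts the taps, by at most $M$. $\square$

**Lemma 2** *If $W$ is sparse and $\sup|W|\le\mathrm{poly}$, then $1+E(W)$ and $(1-E(W))/W$ are factorable.*

**Proof.** Let $\psi(w)$ be either of the entire functions $1+E(w)$ and $(1-E(w))/w$. On the disc $|w|\le\sup|W|+1$, both $\psi$ and $\psi'$ are bounded by $2^{\mathrm{poly}}$. On the same disc, $\psi$ is within $2^{-K^A}$ of a Taylor polynomial of degree $\mathrm{poly}$, which we factor as $a\prod_j(w-w_j)$. Let $h$ be a sub-filter that approximates $W$ accurately enough. Then $a\prod_j(h-w_j)$ approximates $\psi(W)$, and each $h-w_j$ has at most one tap more than $h$. $\square$

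The next lemma is the main step. We detect $Z=0$ by dividing by $Z$ plus a very small imaginary number. Euler's product performs the division, but it involves exponentially large arguments, to which Lemma 2 does not apply. We reduce their real parts modulo 1, one summand at a time. Where this reduction is invalid, a large imaginary part makes the error negligible.

**Lemma 3** *Let $Z=z_1+\ldots+z_w$ be a residue sum, and let $|\zeta|\le\mathrm{poly}$. Then $F=\exp(\zeta\chi\,[Z(X)=0])$ is factorable.*

**Proof.** Put $B=1+\sum_j\max|z_j|$. Let $2\le T\le\mathrm{poly}$ be chosen later, and let $J=\lceil T/\ln2\rceil$. Define
$$W=\kappa\,Z(X)/B+iTe^{-T\rho},$$
$$W_l=\kappa\sum_{j=1}^w\big\langle2^lz_j(X)/B\big\rangle+iT\,\sigma(l\ln2-T\rho),\qquad 0\le l<J .$$
These functions are sparse by Lemma 1 and (R1). They are bounded by $\mathrm{poly}$ and have positive imaginary parts. We claim that, at every frequency,

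$$|E(W_l)-E(2^lW)|\le2e^{-2\pi T}. \tag{10}$$

Indeed, let $v=l\ln2-T\rho$, so that $\operatorname{Im}(2^lW)=Te^v$. If $v<0$, then $\rho>0$, and $\kappa=1$ by (3). In this case $W_l-2^lW$ is an integer by (8). If $v\ge0$, then both imaginary parts are at least $T$. This proves (10).

By Lemma 2 and (R2), the function
$$V=\frac{1-E(W)}{W}\prod_{l=0}^{J-1}\big(1+E(W_l)\big)$$
is factorable. We compare $WV$ with the identity
$$\big(1-E(W)\big)\prod_{l=0}^{J-1}\big(1+E(2^lW)\big)=1-E(2^JW).$$
All factors in both products have modulus at most 2, and $\operatorname{Im}(2^JW)\ge T$. Since $J\le2T$ and $2^J\le2e^T$, inequality (10) yields

$$|WV-1|\le(1+2J2^J)\,e^{-2\pi T}\le e^{-T}. \tag{11}$$

Now put $\eta=Te^{-T}$ and consider the sparse function
$$U=W+i\eta\,(e^{\zeta\chi}-1).$$
Since $|W|\ge\eta$, we have $|U/W|\le2+e^{|\zeta|}$. Where $\chi=0$, we have $U/W=1=F$. Where $\chi>0$, (3) gives $W=Z(X)/B+i\eta$, and there are two cases.

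- If $Z(X)=0$, then $U/W=e^{\zeta\chi}=F$.
- If $Z(X)\ne0$, then $F=1$ and $|W|\ge1/B$, so that $|U/W-F|\le B\eta(1+e^{|\zeta|})$.

Together with (11), this gives
$$\sup|UV-F|\le(2+e^{|\zeta|})(1+BT)\,e^{-T}.$$
For any fixed $A$, the right-hand side is below $2^{-K^A}$ when $T$ is a sufficiently large fixed power of $K$. Since $UV$ is factorable, (R3) completes the proof. $\square$

We turn to the class of simple functions. Part (ii) below uses the argument of [8], and parts (iii) and (iv) use Chinese remaindering in the manner of [3].

**Lemma 4** *(i) A sum of $\mathrm{poly}$ simple functions and a product of two simple functions are simple.*

*(ii) If $Z$ is a residue sum, then $[Z\ge0]$ is simple.*

*(iii) If $q$ is a polynomial of degree $\mathrm{poly}$ with integer coefficients bounded by $2^{\mathrm{poly}}$, then $[q(X/M)\ge0]$ is simple.*

*(iv) For every real polynomial $\varphi$ of degree $\mathrm{poly}$, there is a real polynomial $\tilde\varphi$ of no larger degree such that $|\varphi-\tilde\varphi|\le4^{-K}$ on $[-1,1]^d$ and $\langle\tilde\varphi(X/M)\rangle$ is simple.*

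**Proof.** The claim about sums is clear. For products, note that $[Z=0][Z'=0]=[Z+BZ'=0]$ with $B=1+\max|Z|$.

For (ii), let $Z=z_1+\ldots+z_w$. The residue sums $Z_l=\sum_j\lfloor z_j/2^l\rfloor$ satisfy
$$2Z_{l+1}\le Z_l\le2Z_{l+1}+w .$$
In particular, $Z_{l+1}\ge0$ implies $Z_l\ge0$. Choose $J\le\mathrm{poly}$ with $2^J>\max_j\max|z_j|$, so that $Z_J\le0$. Then
$$[Z\ge0]=[Z_J=0]+\sum_{l<J}[Z_l\ge0>Z_{l+1}]=[Z_J=0]+\sum_{l<J}\sum_{a=0}^{w}\sum_{a'=1}^{w}[Z_l=a][Z_{l+1}=-a'],$$
which is simple by (i).

Next, let $P$ be the product of the first $w\le\mathrm{poly}$ primes. These primes are at most $\mathrm{poly}$, and $2^w\le P\le2^{\mathrm{poly}}$. There are integers $k_p$ with $\sum_{p\mid P}k_p/p=1/P$. For any polynomial $Q$ with integer coefficients, put
$$S(X)=\sum_{p\mid P}\langle k_pQ(X)/p\rangle .$$
Then $0\le S<w$ and $S\equiv Q/P$ modulo 1. The term indexed by $p$ has period $p$, so $PS$ is a residue sum. The same term is a linear combination of the indicators of $p^d$ residue classes, so $S$ is simple. By (ii), the following functions are also simple:

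$$\langle Q/P\rangle=S-\sum_{j=1}^w[S\ge j],\qquad \big[\langle Q/P\rangle<\tfrac12\big]=\sum_{j=0}^w\Big([S\ge j]-[S\ge j+\tfrac12]\Big). \tag{12}$$

For (iii), take $Q(X)=M^{\deg q}q(X/M)$, and choose $w$ so that $|Q|<P/2$ on $\mathcal B$. Then $Q\ge0$ if and only if $\langle Q/P\rangle<\frac12$.

For (iv), obtain $Q$ by rounding the coefficients of $P\varphi(X/M)$ to integers, and put $\tilde\varphi(\omega)=Q(M\omega)/P$. The error on $[-1,1]^d$ is at most $(\deg\varphi+1)^dM^{\deg\varphi}/P$. This is below $4^{-K}$ for a suitable $w\le\mathrm{poly}$. $\square$

## 4 Sparse factorization algorithm

Fix an integer $s$. We say that a periodic response $b$ is *piecewise polynomial of size $k$* if, on $I$,

$$b=\sum_{r=1}^k\mathbf 1_{D_r}\,a_r\,E(\varphi_r), \tag{13}$$

where:

- the sets $D_r\subset I$ are disjoint, and each is defined in $I$ by a Boolean combination of at most $s$ inequalities $q\ge0$;
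- all $q$, $a_r$ and $\varphi_r$ are polynomials of degree at most $k$ with coefficients bounded by $2^k$;
- the coefficients are integers for $q$, complex for $a_r$, and real for $\varphi_r$.

The algorithm uses three procedures. Procedure LOG returns the approximate logarithm $G$ constructed in the proof of Theorem 1. Procedure TESTS writes the samples of $G$ in the form (6), following Lemma 4. Procedure SWITCH returns the sequence of Lemma 3, with the accuracy required by (R2).

**Algorithm 1.** (Sparse factorization)

$G\leftarrow\text{LOG}(b,M,\varepsilon)$
$(\zeta_j,Z_j)_j\leftarrow\text{TESTS}(G)$
$H\leftarrow1$
**for** $\alpha,\beta\in\{0,1\}^d$ **and all** $j$ **do**
$\qquad H\leftarrow H\cdot\text{SWITCH}(\alpha,\beta,\zeta_j,Z_j)$

**Theorem 1** *There is a constant $C=C(d,s)$ with the following property. Let $b$ be piecewise polynomial of size $k\ge1$, with $|b|\le1$. Let $M\ge2$ be even, $0<\varepsilon<\frac12$, and $K=k+\log_2(M/\varepsilon)$. Then there is a sequence $H$ with at most $K^C$ taps and radius at most $MK^C$ such that:*

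*(i) $|H|\le1+\varepsilon$ everywhere, and $|H-b|\le\varepsilon$ at every point of the grid $M^{-1}\mathbb Z^d$;*

*(ii) $\int_I|H-b|^2\le\varepsilon^2+K^C2^{Ck}/M$.*

*If $b$ is nonnegative and even, then $H$ can be chosen so that, in addition:*

*(iii) all sub-filters are zero-phase and nonnegative, and for every $\omega$,*
$$\min b-\varepsilon\le H(\omega)\le\max b+\varepsilon,$$
*where the minimum and maximum are taken over the grid points at maximum-norm distance less than $1/M$ from $\omega$.*

**Proof.** It suffices to obtain errors $O(\varepsilon)$, since $\varepsilon$ can then be reduced by a constant factor.

We start by constructing $G$. Round the coefficients of each $a_r$ to dyadic numbers with $O(K)$ bits, so that $a_r$ changes by at most $\varepsilon$ on $I$. Cover the annulus $\varepsilon\le|z|\le2$ by $O(K)$ disjoint half-open dyadic squares $S$. Each square is chosen to meet the annulus and to lie in the disc $|z-z_S|\le|z_S|/2$ about its centre $z_S$. On $S$, a branch of the logarithm is within $\varepsilon$ of a Taylor polynomial $\ell_S$ of degree $O(K)$. We may assume $|\ell_S|\le B/4$ on $S$, where $B=O(K)$.

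Let $D_{rS}=\{\omega\in D_r:a_r(\omega)\in S\}$. Apply Lemma 4(iv) to the three real polynomials
$$\tfrac12+\operatorname{Re}\ell_S(a_r)/B,\qquad \tfrac12+\operatorname{Im}\ell_S(a_r)/B,\qquad \varphi_r,$$
and call the results $\psi_1,\psi_2,\psi_3$. On $D_{rS}$, define
$$G=B\big(\langle\psi_1\rangle-\tfrac12\big)+iB\big(\langle\psi_2\rangle-\tfrac12\big)+2\pi i\langle\psi_3\rangle .$$
On this set, $\psi_1$ and $\psi_2$ lie in $(0,1)$ and thus equal their fractional parts. On the rest of $I$, where $|b|\le2\varepsilon$, put $G=\ln\varepsilon$. Extend $G$ periodically. Then

$$|e^G-b|=O(\varepsilon)\quad\text{and}\quad|G|=O(K)\quad\text{everywhere}. \tag{14}$$

We next check that $g(X)=G(X/M)$ is simple. Each $D_{rS}$ is defined in $I$ by at most $s+4$ inequalities of the kind in Lemma 4(iii). Its indicator is a polynomial of bounded degree in the indicators of these inequalities. By Lemma 4, $g$ agrees on $\mathbb Z^d\cap MI$ with an expression $g_0$ of the form (6). On all of $\mathcal B$,
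$$g(X)=\sum_{v\in\{-1,0,1\}^d}[X/M-v\in I]\;g_0(X-Mv).$$
Translates of residue sums are residue sums, and each bracket involves $2d$ linear inequalities. Hence $g$ is simple.

By (7), Lemma 3 and (R2), there is a sequence $H$ of the stated size with $\sup|H-\exp(\mathcal Ig)|\le\varepsilon$. Since $\mathcal I$ interpolates by convex combinations, (14) gives (i).

For (ii), restrict $G$ to one period of a line parallel to a coordinate axis. The inequalities defining the sets $D_{rS}$ change their truth values at $\mathrm{poly}$ points. Each $\psi_3$ has degree at most $k$ and is bounded by $2^{Ck}$ on $I$, so its integer part changes at no more than $2^{Ck}$ points, with a larger $C$. Between these points, $G$ is a polynomial of degree $\mathrm{poly}$ with modulus $O(K)$. Its total variation over the period is therefore at most $K^C2^{Ck}$.

Let $\nu(\omega)$ be the vertex of the grid cell containing $\omega$ given by one of the $2^d$ ways of rounding the coordinates up or down. Rounding one coordinate at a time, we obtain
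$$\int_I|G(\omega)-G(\nu(\omega))|\,d\omega\le dK^C2^{Ck}/M .$$
Since $\mathcal Ig(\omega)$ is a convex combination of the values $G(\nu(\omega))$, the same bound, multiplied by $2^d$, holds for $\int_I|G-\mathcal Ig|$. The real parts of $G$ and $\mathcal Ig$ are bounded above by a constant, so
$$|e^G-e^{\mathcal Ig}|^2\le C|G-\mathcal Ig| .$$
With (14), this proves (ii).

Finally, let $b$ be nonnegative and even. Take a sequence $f_1\cdots f_L$ within $\varepsilon$ of $\exp(\mathcal Ig/4)$, and put
$$h_j(\omega)=|f_j(\omega)f_j(-\omega)|^2 .$$
These sub-filters are nonnegative and zero-phase. The number of taps of $h_j$ is at most the fourth power of that of $f_j$, and its radius is at most four times as large. Since $\Gamma_1$ is even, the product of the $h_j$ is within $O(\varepsilon)$ of $\exp(\mathcal Ig^*)$, where $g^*(X)=G^*(X/M)$ and
$$G^*(\omega)=\tfrac12\operatorname{Re}\big(G(\omega)+G(-\omega)\big).$$
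The number $e^{G^*(\omega)}$ is the geometric mean of two numbers within $O(\varepsilon)$ of $b(\omega)$. Thus $G^*$ satisfies (14) and the same variation bound as $G$, and (i) and (ii) follow as before. Part (iii) holds because $\exp(\mathcal Ig^*)$ is a weighted geometric mean of the values of $e^{G^*}$ at the neighbouring grid points. $\square$

On a grid of $m=M^d$ frequencies, part (i) provides tap positions for which the optimal value of (1) is at most $m\varepsilon^2$. For instance, the set of grid points in a ball centred at the origin has a description of size $O(\log M)$, so it is reproduced with no transition band at all. Under (iii), the sub-filter responses lie in the closure of the positive orthant, a single one of the sign combinations searched in [1].

The theorem also covers the lognormal monomial filters used in [1]. These have the form
$$b=\omega^af(\|\omega\|_2^2),\qquad f(z)=z^{-|a|/2}\exp(-c\ln^2(z/z_0)).$$
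The function $f$ is analytic and $O(|z|^{-|a|/2})$ for $\operatorname{Re}z>0$. Replace it by Taylor polynomials of degree $O(\log(1/\varepsilon))$ on $O(\log(1/\varepsilon))$ dyadic intervals, and by zero near the origin. This gives a response of size $O(\log^2(1/\varepsilon))$ uniformly within $\varepsilon$ of $b$, to which (i) and (ii) apply after scaling.

We now pass to analytic data. A *basic set* is a set $\{\omega\in\Pi:q(\omega)\ge0\}$, where $\Pi$ is a closed box with rational corners and $q$ is real analytic near $\Pi$. A response is *piecewise analytic* if it is a finite sum of the form (13) in which:

- the disjoint sets $D_r\subset I$ are Boolean combinations of finitely many basic sets;
- the complex function $a_r$ and the real function $\varphi_r$ are analytic near the closure of $D_r$.

We write $b_\tau$ for the response obtained by replacing every $\varphi_r$ with $\tau\varphi_r$. This includes rapidly oscillating responses such as the chirp $E(\tau\|\omega\|_2^2)$.

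**Theorem 2** *Let $0<\delta,\varepsilon<\frac12$.*

*(i) Let $\Omega=\Omega_0+\mathbb Z^d$, where $\Omega_0$ is formed from finitely many basic sets by unions and intersections, and suppose that $\Omega=-\Omega$. There is a sequence $H$ of zero-phase sub-filters such that $0\le H\le1+\varepsilon$ everywhere and*
$$|H(\omega)-\mathbf 1_\Omega(\omega)|\le\varepsilon\quad\text{whenever}\quad\operatorname{dist}_\infty(\omega,\partial\Omega)>\delta .$$
*It has at most $C\log^C(1/(\delta\varepsilon))$ taps and radius at most $C\delta^{-1}\log^C(1/(\delta\varepsilon))$, where $C$ depends only on $\Omega$.*

*(ii) Let $b$ be piecewise analytic and $\tau\ge1$. There is a sequence $H$ with at most $C\log^C(\tau/\varepsilon)$ complex taps such that $\|H-b_\tau\|_{L^2(I)}\le\varepsilon$. The constant $C$ depends only on the data $D_r,a_r,\varphi_r$.*

**Proof.** Subdivide the boxes, once and for all, so that the Taylor series of the functions involved converge geometrically on each box. For $0<\gamma<\frac12$, each function is then within $\gamma$ of a polynomial of degree $O(\log(1/\gamma))$ whose coefficients are dyadic numbers with $O(\log(1/\gamma))$ bits. For a function $q$ defining a basic set, choose such a polynomial $\tilde q$ with $q\le\tilde q\le q+\gamma$.

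In (i), $\Omega_0$ is a finite union of sets $Y=\{\omega\in\Pi:q_j(\omega)\ge0\text{ for all }j\}$. If $Y$ is nonempty, the Łojasiewicz inequality [4] states that
$$\operatorname{dist}_\infty(\omega,Y)\le C\big(\max_j\max\{0,-q_j(\omega)\}\big)^c,\qquad\omega\in\Pi .$$
If $Y$ is empty, then by compactness it stays empty when the $q_j$ are replaced by $\tilde q_j$ with small $\gamma$. Hence, for $\gamma=c\delta^C$ with suitable constants, the replacement produces a set $\tilde\Omega\supset\Omega$ within distance $\delta/2$ of $\Omega$.

The indicator of $\tilde\Omega\cap(-\tilde\Omega)$ is even and piecewise polynomial of size $O(\log(1/\delta))$, with $s$ depending only on $\Omega$. Apply Theorem 1 to it with an even $M\in[2/\delta,2/\delta+2]$. If $\omega$ is farther than $\delta$ from $\partial\Omega$, this indicator equals $\mathbf 1_\Omega(\omega)$ at all neighbouring grid points. Part (iii) of that theorem gives the claim.

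In (ii), the replacement changes a basic set only within $\{-\gamma\le q<0\}$. This set is empty if $q\equiv0$. Otherwise it has measure at most $C\gamma^c$, by the standard sublevel estimate that follows from Weierstrass preparation.

After subdivision, each $D_r$ lies in a box on which $a_r$ and $\tau\varphi_r$ have polynomial approximations as above. Intersect the perturbed $D_r$ with this box and with $I$, and remove the preceding perturbed sets to keep the pieces disjoint. With $\gamma=c(\varepsilon/\tau)^C$, we obtain a bounded piecewise polynomial response of size $k=O(\log(\tau/\varepsilon))$ within $\varepsilon/2$ of $b_\tau$ in $L^2(I)$. After scaling by a constant, apply Theorem 1(ii) with accuracy $c\varepsilon$ and with $\log M$ a sufficiently large multiple of $\log(\tau/\varepsilon)$. $\square$

For a ball, the radius in (i) is optimal up to the logarithmic factor. Indeed, by Bernstein's inequality, a bounded trigonometric polynomial that changes by a fixed amount over a distance $O(\delta)$ has degree at least $c/\delta$.

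## 5 Lower bounds

In the construction above, both the number of sub-filters and the number of taps in each of them grow. We show that both must grow.

We use the Turán–Nazarov inequality [15]. If $p(x)=\sum_{j=1}^n a_jE(\lambda_jx)$ with real $\lambda_j$, and $Y$ is a subset of positive measure of an interval $J$, then

$$\sup_J|p|\le\big(C|J|/|Y|\big)^{n-1}\sup_Y|p|, \tag{15}$$

where $C\ge1$ is an absolute constant. We also need a version on circles. Its proof adapts Nazarov's device of removing one term by differentiation. Let $\xi(\theta)=(\cos\theta,\sin\theta)$.

**Lemma 5** *Let $f(\theta)=\sum_{j=1}^tP_j(\theta)E(\mu_j\cdot\xi(\theta))$. Suppose that the points $\mu_j\in\mathbb R^2$ have mutual distances at least $r_0>0$, and that the $P_j$ are $2\pi$-periodic trigonometric polynomials of degree at most $D$ with $\max_j\sup|P_j|=1$. Then, for all $\gamma>0$,*
$$\big|\{\theta\in[0,2\pi]:|f(\theta)|\le\gamma\}\big|\le C\gamma^c,$$
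*where $c,C>0$ depend only on $t$, $D$ and $r_0$.*

**Proof.** We use induction on $t$, for all $D$ simultaneously. The case $t=1$ follows from (15). For the induction step, we may assume that $\gamma$ is small and that no $P_j$ is zero.

Number the terms so that $\sup|P_1|=1$ and $\mu_t$ is farthest from $\mu_1$. After multiplying $f$ by $E(-\mu_t\cdot\xi)$, we have $\mu_t=0$. Put $R=\|\mu_1\|_2\ge r_0$, so that $\|\mu_j\|_2\le2R$ for all $j$. With $P=P_t/\sup|P_t|$, define
$$f_1=\frac{Pf'-P'f}{R}=\sum_{j<t}\tilde P_j\,E(\mu_j\cdot\xi),\qquad \tilde P_j=\frac{PP_j'-P'P_j}{R}+2\pi i\,\frac{\mu_j\cdot\xi'}{R}\,PP_j .$$
The $\tilde P_j$ have degree at most $2D+1$.

The polynomial $\tilde P_1$ depends continuously on $(P,P_1,\mu_1/R,1/R)$, which ranges over a compact set if we allow $1/R=0$. It is never the zero polynomial, because the highest harmonic of its second term exceeds every harmonic of its first term. Hence $\sup|\tilde P_1|\ge c$. By the induction hypothesis, the set $\{|f_1|\le\sqrt\gamma\}$ has measure at most $C\gamma^c$.

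At the remaining points of $\{|f|\le\gamma\}$, we have $|f'|\ge R\sqrt\gamma-D\gamma\ge R\sqrt\gamma/2$. Each such point belongs to
$$Y_u=\{\,|u|\le\gamma,\ |u'|\ge R\sqrt\gamma/4\,\}$$
for $u=\operatorname{Re}f$ or $u=\operatorname{Im}f$.

Suppose that $\theta_0\in Y_u$. The entire extension of $u'$ is bounded by $CRe^{CR}$ on the complex disc of radius $4\pi$ about $\theta_0$. By Jensen's formula, $u'$ has at most $C(R+\ln(1/\gamma))$ zeros in $[0,2\pi]$. Each interval on which $u$ is monotone meets $Y_u$ in a set of measure at most $8\sqrt\gamma/R$. Since $R\ge r_0$, it follows that $|Y_u|\le C\gamma^{1/4}$. $\square$

**Theorem 3** *Let $d=2$, and let $b$ be the indicator in $I$ of the disc $\|\omega\|_2\le r$, where $0<r<\frac12$. Let $H=h_1\cdots h_L$ be any sequence with $N$ taps, and let $\varepsilon=\|H-b\|_{L^2(I)}$.*

*(i) We have $\varepsilon\ge c\exp(-CN)$, where $c,C>0$ depend only on $r$.*

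*(ii) If $L\le t$, or if every sub-filter has at most $t$ taps, then $\varepsilon\ge cN^{-C}$, where $c,C>0$ depend only on $r$ and $t$.*

**Proof.** We may assume that $\varepsilon$ is small.

For (i), choose $\omega_2$ with $|\omega_2|\le r/2$ such that the $L^2$ error on the corresponding horizontal unit segment is at most $\varepsilon/\sqrt r$. On this segment, the passband has length at least $r$, so $\sup|H|\ge\frac12$. The stopband has length at least $1-2r$.

Let $w_j=\ln(\sup|h_j|/|h_j|)\ge0$, with the supremum taken over the segment. By (15), the set $\{w_j>y\}$ has measure at most $Ce^{-y/n_j}$. Thus $\int\sum_jw_j\le CN$. By Markov's inequality, $\sum_jw_j\le CN$, with a larger constant, outside a set of measure $(1-2r)/2$. Hence $|H|\ge\frac12e^{-CN}$ on at least half of the stopband, which proves (i).

For (ii), integration in polar coordinates gives radii $r_-\in(r-\varepsilon,r)$ and $r_+\in(r,r+\varepsilon)$ such that the mean of $|H-b|^2$ over each of the two circles is at most $C\varepsilon$. Define
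$$\Delta(f)=\frac1{2\pi}\int_0^{2\pi}\big(f(r_-\xi(\theta))-f(r_+\xi(\theta))\big)\,d\theta .$$
The mean of $E(\lambda\cdot\omega)$ over the circle of radius $r_\pm$ is the Bessel function $J_0(2\pi r_\pm\|\lambda\|_2)$. Since $|J_0'|\le1$ and $|J_0(x)|\le x^{-1/2}$, for every $\lambda$ we have

$$|\Delta(E(\lambda\cdot\omega))|\le C\min\big\{\varepsilon\|\lambda\|_2,\ \|\lambda\|_2^{-1/2}\big\}\le C\varepsilon^{1/3}. \tag{16}$$

Suppose first that $L\le t$. Then $H$ has at most $N^t$ nonzero Fourier coefficients. Since $\|H\|_{L^2(I)}\le2$, their moduli sum to at most $2N^{t/2}$. Therefore $\frac12\le|\Delta(H)|\le CN^{t/2}\varepsilon^{1/3}$, as required.

Suppose now that all $n_j\le t$. Let $\|h_j\|$ be the largest modulus of a tap of $h_j$. For $0<\gamma<1$, put
$$v_j=\ln\max\{|h_j|/\|h_j\|,\ \gamma\},\qquad v=v_1+\ldots+v_L .$$
Any two values of $v$ differ by at most $N\ln(t/\gamma)$. By Lemma 5 and Markov's inequality, outside a fraction $\eta\le C(N\gamma^c+\varepsilon)$ of the angles $\theta$, both points $r_\pm\xi(\theta)$ satisfy
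$$|H-b|\le\tfrac14\qquad\text{and}\qquad|h_j|>\gamma\|h_j\|\ \text{ for all }j .$$
At these angles, the difference between the inner and outer values of $v$ equals that of $\ln|H|$, which is at least $\ln3$. Thus
$$\Delta(v)\ge(1-\eta)\ln3-\eta N\ln(t/\gamma).$$
Take $\gamma=(2N)^{-C_1}$ with a sufficiently large constant $C_1$. Then either $\varepsilon\ge cN^{-2}$, and we are done, or $\Delta(v)\ge1$.

Each $v_j$ is a periodic function of at most $t$ phases $\lambda\cdot\omega$. As a function of these phases, it is bounded by $\ln(t/\gamma)$ and has Lipschitz constant at most $C/\gamma$. A Fejér mean of degree $(2N)^C$ approximates it within $1/(4N)$. The moduli of the coefficients of this mean sum to at most $(2N)^C$, with a larger $C$. Applying (16) and summing over $j$, we obtain
$$1\le\Delta(v)\le\tfrac12+(2N)^C\varepsilon^{1/3}.$$
This proves (ii). $\square$

The two-sided bound for $\varepsilon_N$ in the introduction follows from Theorems 2(ii) and 3(i). Its upper half also holds for zero-phase sub-filters, by Theorem 2(i) with $\delta=\varepsilon^2$.

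## 6 Conclusions

In any fixed dimension, and with free tap positions, a single sequence of sparse sub-filters approximates every piecewise analytic response with a least-squares error that decays like $\exp(-N^c)$. For the circular low-pass filter in two dimensions, only the exponent $c$ can be improved. For the same filter, sub-filters with a bounded number of taps give at most polynomial decay, however many of them are used and however well problem (1) is solved.

The best exponent remains unknown. Our construction relies on cancellation between very large and very small gains, and it would be useful to know whether well-conditioned sequences can reach the same rate. We have proved uniform accuracy between grid points only for nonnegative even responses. The corresponding question for rapidly oscillating phases is left open.
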